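# A short proof of low rank matrix recovery from few orthonormal basis measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—In 2015, Kueng announced that nuclear norm minimization recovers a fixed hermitian $n\times n$ matrix of rank $r$, with high probability, from noiseless measurements in $O(tn^{2/t}r\log^2 n)$ orthonormal bases drawn independently from a $t$-design with $t\geq3$. We give a short proof of this theorem. It needs neither a dual certificate nor an injectivity estimate on the tangent space. Instead, we show that each new batch of bases doubles the distance from the origin to a convex set of potential recovery errors. Under the same assumptions, the argument gives the better rate $O(r\log^2 n)$. This confirms Kueng's conjecture that the factor $n^{2/t}$ can be removed.

**Index Terms**—Low rank matrix recovery, spherical designs, quantum state tomography

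## I. INTRODUCTION

### A. Low rank matrix recovery

A matrix of low rank has few degrees of freedom, and one may hope to reconstruct it from correspondingly few linear measurements. We work in the real vector space $H^n$ of hermitian $n\times n$ matrices, $n\geq2$, with inner product $\operatorname{tr}(AB)$. The nuclear, Frobenius and operator norms are written $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Given data $y_i=\operatorname{tr}(A_iX)$ about an unknown $X\in H^n$, the standard reconstruction method [2], [3] is the convex program

$$
\min_{Z\in H^n}\|Z\|_*\quad\text{subject to}\quad \operatorname{tr}(A_iZ)=y_i,\quad i=1,\dots,m. \tag{1}
$$

We say that (1) *recovers* $X$ if $X$ is its only minimizer. Our subject is the guarantee of Kueng [1, Theorem 2], in which the $A_i$ project onto the elements of a few random orthonormal bases.

### B. Earlier work

The proof of that guarantee is deferred in [1], and we know of no published version. It is described there as a combination of the arguments for PhaseLift with spherical designs [4] and with coded diffraction patterns [5]. Both rest on the golfing scheme of Gross [3]. This route, which is also followed in the recent work [6], has four parts:

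1. a lower bound for the measurement map on the tangent space at $X$;
2. a truncation of large measurement values, with tail and bias estimates;
3. the iterative construction of an approximate dual certificate, with separate concentration bounds on the tangent space and its complement;
4. a criterion that turns parts 1 and 3 into exact recovery.

Several neighbouring results are known. Voroninski [7] treated rank one and Haar-random bases. Near-optimal or optimal rates hold for vectors drawn from a 4-design [8], [9], and Clifford orbits were analyzed in [10]. These three papers sample individual vectors independently, whereas the elements of a basis are dependent. For entire bases, Brandão, Kueng and Stilck França [11] obtained approximate state reconstruction by mirror descent. Cho and Kim [12, Appendix B] recently achieved low rank tomography with a number of bases within polylogarithmic factors of $r$. The last two results use dedicated estimators in place of (1).

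### C. Our approach

We replace the four parts above by one concentration estimate and the nearest point inequality for convex sets. The estimate says that a *fixed* traceless matrix is nearly orthogonal to the *entire* null space of a few random bases. We apply it to the shortest element of a convex set of potential errors, and convexity then controls all other elements at once.

Most ingredients have a history. The use of a fresh batch in every round comes from golfing [3]. Lemma 3 is a standard descent cone estimate, compare [8]. The moment calculation in Lemma 4 is familiar from [4] and from classical shadows [13]. The rest of that lemma is Minsker's matrix version [14] of Catoni's mean estimator [15], whose short analysis we include. Matrix mean estimation under a second moment bound is also an ingredient of [12]. Measuring progress by nearest points is classical in convex optimization, see e.g. [16]. The step we have not seen elsewhere is the doubling argument of Section III-C, which leads directly from the estimate for one matrix to exact recovery.

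## II. RECOVERY FROM ORTHONORMAL BASIS MEASUREMENTS

Measuring $X$ in an orthonormal basis $b_1,\dots,b_n$ of $\mathbb C^n$ returns the $n$ numbers

$$
\operatorname{tr}(b_ib_i^*X)=\langle b_i,Xb_i\rangle,\qquad i=1,\dots,n. \tag{2}
$$

The bases are drawn from an ensemble of the following kind [1].

**Definition 1** ($t$-design with basis structure). Consider a finite family $\Lambda_t$ of orthonormal bases of $\mathbb C^n$, and let $b$ be a uniformly random element of a uniformly random member. The family is a *$t$-design with basis structure* if $\mathbb E(bb^*)^{\otimes k}=\mathbb E(ww^*)^{\otimes k}$ for all $k\le t$, where $w$ is uniform on the complex unit sphere.

**Theorem 2** (Recovery from few bases). *Fix $X\in H^n$ of rank $r\geq1$ and $\delta\in(0,1)$. Let $\Lambda_t$ be a $t$-design with basis structure, where $t\geq3$. Draw*

$$
L\;\geq\;220\,r\,\log_2(2n)\,\log(4n^4/\delta) \tag{3}
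$$

*bases from $\Lambda_t$, independently and uniformly. Then, with probability at least $1-\delta$, the program (1) recovers $X$ from the noiseless data (2) of these bases.*

This contains the guarantee of [1] for every $t\geq 3$. Indeed, put $\omega=tn^{2/t}\geq3$ and $\delta=n^{-\omega}$. Then $\log_2(2n)\le3\log n$ and $\log(4n^4/\delta)\le(6+\omega)\log n\le3\omega\log n$. Hence

$$
L\geq C\,t\,n^{2/t}\,r\log^2 n,\qquad C=2000, \tag{4}
$$

implies (3), and the failure probability is at most $n^{-tn^{2/t}}\le n^{-3}$.

Condition (3) does not involve $t$. Already for 3-designs it matches, up to logarithms, the count of $r(2n-r)$ real parameters against $n$ numbers per basis. Such a rate was conjectured in [1] for $t=3$ or $t=4$. As in [1], the statement is non-uniform: $X$ is fixed before the bases are drawn.

*Remark (the factor $r$).* In our copy of [1], the displayed rate lacks the factor $r$ of (4). The result is quoted with this factor in [11, Table 1], and it is false with no dependence on the rank. To see this, let $X$ be a projector of rank $r$ and suppose that $Ln<r^2$. By counting dimensions, some nonzero $Z=XZX\in H^n$ has vanishing data in all $L$ bases. Summing (2) over one basis gives $\operatorname{tr}Z=0$. For small $s>0$, the matrix $X+sZ$ is feasible, positive semidefinite and has the same nuclear norm as $X$. Recovery therefore requires $L\geq r^2/n$. For $r=\lceil n^{0.9}\rceil$, this eventually exceeds every constant multiple of $n^{2/3}\log^2n$.

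## III. PROOF OF THEOREM 2

We use two standard facts. The first is the formula for the moments of a uniform unit vector, see e.g. [17]. For a random basis from $\Lambda_t$, $t\geq3$, it gives

$$
\mathbb E\sum_{i=1}^n(b_ib_i^*)^{\otimes k}=\frac{1}{(n+1)\cdots(n+k-1)}\sum_{\pi\in S_k}R_\pi,\qquad k=2,3, \tag{5}
$$

where $R_\pi$ permutes the tensor factors. The second is the matrix Laplace transform bound that underlies the matrix Bernstein inequality [18, Theorem 3.6]. For finitely many independent, bounded random matrices $M_l\in H^n$ and $s\in\mathbb R$, it states that

$$
\Pr\Big[\lambda_{\max}\Big(\sum_l M_l\Big)\geq s\Big]\le e^{-s}\operatorname{tr}\exp\Big(\sum_l\log\mathbb E\,e^{M_l}\Big). \tag{6}
$$

The *null space* of a nonempty collection of bases consists of all $Z\in H^n$ with $\langle b,Zb\rangle=0$ for every vector $b$ in these bases. Its elements are orthogonal to every matrix that is diagonal in one of the bases. In particular, they are traceless.

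### A. A convex cone that contains all errors

**Lemma 3.** *Let $X\in H^n$ have rank $r$. There is a closed convex cone $D\subset H^n$ of traceless matrices that contains every traceless $Z$ with $\|X+Z\|_*\le\|X\|_*$ and satisfies*

$$
\|Z\|_*\le3\sqrt r\,\|Z\|_2\qquad\text{for all }Z\in D. \tag{7}
$$

*Proof.* Let $P$ project onto the range of $X$. Put $Q=I-P$ and $S=\operatorname{sgn}(X)$, with $\operatorname{sgn}(0)=0$. The set

$$
D=\{Z\in H^n:\ \operatorname{tr}Z=0,\ \ \operatorname{tr}(SZ)+\|QZQ\|_*\le0\}
$$

is a closed convex cone. The matrices $S$ and $\operatorname{sgn}(QZQ)$ have orthogonal ranges, so their sum has operator norm at most one. Pairing this sum with $X+Z$ yields

$$
\|X+Z\|_*\geq\|X\|_*+\operatorname{tr}(SZ)+\|QZQ\|_*,
$$

which proves the inclusion.

For (7), write $Z=PZ+QZP+QZQ$. The first two terms have rank at most $r$, so each has nuclear norm at most $\sqrt r\|Z\|_2$. For $Z\in D$, the third obeys $\|QZQ\|_*\le-\operatorname{tr}(SZ)\le\sqrt r\|Z\|_2$. ∎

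### B. A fixed matrix is nearly orthogonal to the null space

**Lemma 4.** *Fix a traceless $W\in H^n$ and $\varepsilon>0$. Let $\mathcal N$ be the null space of $\ell$ independent uniform bases from $\Lambda_t$, $t\geq3$. With probability at least $1-2ne^{-\ell\varepsilon^2/6}$,*

$$
\operatorname{tr}(WZ)\le\varepsilon\|W\|_2\|Z\|_*\qquad\text{for all }Z\in\mathcal N.
$$

*Proof.* We may assume $\|W\|_2=1$. For a random basis $b_1,\dots,b_n$, define

$$
V=(n+1)\sum_i\langle b_i,Wb_i\rangle\,b_ib_i^*,\qquad\text{so that}\qquad V^2=(n+1)^2\sum_i\langle b_i,Wb_i\rangle^2\,b_ib_i^*.
$$

Multiply (5) by $W\otimes I$ or $W\otimes W\otimes I$, and trace out all factors but the last. A permutation that fixes a factor carrying $W$ contributes zero, because $\operatorname{tr}W=0$. For $k=2$, the swap contributes $W$. For $k=3$, the transposition $(12)$ contributes $\operatorname{tr}(W^2)I=I$, and each 3-cycle contributes $W^2$. Thus

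$$
\mathbb EV=W,\qquad \mathbb EV^2=\frac{n+1}{n+2}\,(I+2W^2)\preceq3I. \tag{8}
$$

Let $V_1,\dots,V_\ell$ be the copies of $V$ that belong to the $\ell$ bases. Put $\theta=\varepsilon/3$ and

$$
Y_l=\operatorname{arsinh}(\theta V_l),\qquad Y=\frac1{\ell\theta}\sum_{l=1}^{\ell}Y_l.
$$

Each $Y_l$ is diagonal in the $l$-th basis, so $Y$ is orthogonal to $\mathcal N$.

For every real $x$,

$$
e^{\pm\operatorname{arsinh}x}=\sqrt{1+x^2}\pm x\le1\pm x+x^2/2.
$$

Apply this to the eigenvalues of $\theta V_l$. Together with (8) and the inequality $\log A\preceq A-I$ for $A\succ0$, it gives

$$
\log\mathbb E\,e^{\pm Y_l}\preceq\mathbb E\,e^{\pm Y_l}-I\preceq\pm\theta W+\tfrac32\theta^2I.
$$

For each sign, use (6) with the summands $\pm Y_1,\dots,\pm Y_\ell$, the additional constant summand $\mp\ell\theta W$, and $s=\ell\theta\varepsilon$. We obtain

$$
\Pr\big[\|Y-W\|_\infty\geq\varepsilon\big]\le2n\exp\big(-\ell\theta\varepsilon+\tfrac32\ell\theta^2\big)=2ne^{-\ell\varepsilon^2/6}.
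$$

Outside this event, every $Z\in\mathcal N$ satisfies $\operatorname{tr}(WZ)=\operatorname{tr}((W-Y)Z)\le\varepsilon\|Z\|_*$. ∎

### C. Doubling the distance to the origin

*Proof of Theorem 2.* Set

$$
J=\lfloor\log_2(2n)\rfloor,\qquad \ell=\lceil216\,r\log(4n^4/\delta)\rceil.
$$

Then $J\le n<2^J$, and $J\ell\le L$ by (3). Split the first $J\ell$ bases into $J$ batches of size $\ell$, with null spaces $\mathcal N_1,\dots,\mathcal N_J$.

Let $D$ be the cone of Lemma 3, and fix an orthonormal basis $G_1,\dots,G_{n^2}$ of $H^n$. For $G\in\{\pm G_1,\dots,\pm G_{n^2}\}$ and $0\le j\le J$, consider the closed convex set

$$
K_j(G)=\{Z\in D\cap\mathcal N_1\cap\dots\cap\mathcal N_j:\ \operatorname{tr}(GZ)=1\}.
$$

Let $d_j(G)$ be its Frobenius distance from the origin, with $d_j(G)=\infty$ if the set is empty. By Cauchy–Schwarz, $d_j(G)\geq1$. We claim that, for each $G$ and $1\le j\le J$,

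$$
d_j(G)\geq2\,d_{j-1}(G)\qquad\text{with probability at least }1-\frac{\delta}{2n^3}. \tag{9}
$$

Condition on the first $j-1$ batches. If $K_{j-1}(G)$ is empty, so is $K_j(G)$, and the inequality holds. Otherwise, let $W$ be the point of $K_{j-1}(G)$ nearest to the origin. By convexity,

$$
\operatorname{tr}\big(W(Z-W)\big)\geq0\qquad\text{for all }Z\in K_{j-1}(G).
$$

The matrix $W$ is traceless and is determined by the first $j-1$ batches. We may therefore apply Lemma 4 to $W$ and the $j$-th batch, with $\varepsilon=1/(6\sqrt r)$. The failure probability is at most $2ne^{-\ell/(216r)}\le\delta/(2n^3)$. If the conclusion of the lemma holds, then by (7) every $Z\in K_j(G)=K_{j-1}(G)\cap\mathcal N_j$ satisfies

$$
\|W\|_2^2\;\le\;\operatorname{tr}(WZ)\;\le\;\frac{\|W\|_2\|Z\|_*}{6\sqrt r}\;\le\;\frac12\|W\|_2\|Z\|_2 .
$$

Hence $\|Z\|_2\geq2\|W\|_2$, which proves (9).

There are $2n^2J\le2n^3$ pairs $(G,j)$. By the union bound, with probability at least $1-\delta$,

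$$
d_J(G)\geq2^J>n\qquad\text{for all }G. \tag{10}
$$

Suppose that (10) holds but (1) does not recover $X$. Then some $Z\neq0$ in the null space of all $L$ bases has $\|X+Z\|_*\le\|X\|_*$. It is traceless, so it lies in the cone $D\cap\mathcal N_1\cap\dots\cap\mathcal N_J$. Rescale $Z$ by a positive number so that $\max_a|\operatorname{tr}(G_aZ)|=1$. Then $Z\in K_J(G)$ for some $G$, while

$$
\|Z\|_2^2=\sum_{a=1}^{n^2}\operatorname{tr}(G_aZ)^2\le n^2.
$$

This contradicts (10). ∎

The distribution of the bases entered only through (5). Theorem 2 therefore also holds for Haar-random bases, and for weighted 3-designs whose bases are sampled according to their weights.

## IV. APPLICATION: QUANTUM STATE TOMOGRAPHY

Suppose that a quantum system in the state $\rho$ evolves under a unitary $U$ and is then measured in a fixed orthonormal basis $e_1,\dots,e_n$. Outcome $i$ occurs with probability $\langle U^*e_i,\rho\,U^*e_i\rangle$, so the outcome distribution is a basis measurement of the form (2).

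**Corollary 5** (Tomography with unitary 3-designs). *Fix a density operator $\rho\in H^n$ of rank $r$ and $\delta\in(0,1)$. Draw $U_1,\dots,U_L$ independently from a unitary 3-design, with $L$ as in (3). With probability at least $1-\delta$, the program (1) recovers $\rho$ from the $L$ exact outcome distributions.*

*Proof.* A unitary 3-design reproduces the Haar averages of polynomials of bidegree $(k,k)$ in the entries of $U$ and $\overline U$ for $k\le3$. Hence the random basis $U^*e_1,\dots,U^*e_n$ satisfies (5). ∎

When $n$ is a power of two, the multiqubit Clifford group is a unitary 3-design [19]. In these dimensions, $O(r\log^2n)$ random stabilizer bases therefore suffice to recover a fixed state of rank $r$ with high probability. This is the ensemble tested numerically in [1]. The corollary counts measurement settings and assumes exact probabilities. It makes no claim about the effect of estimating them from finitely many repetitions.
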